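\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\begin{document}
\title{A Poincar\'e Lemma for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
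\maketitle

\begin{abstract}
On polytopal domains $\Omega\subset\R^d$, we study the de Rham complex of all conforming differential forms realized by deep neural networks (NNs) with ReLU and binary step (BiSU) activations and rational weights. Such a form can have exponentially many pieces, so that finite element emulation does not preserve its network size. We prove that every conforming NN is exactly equal to a \emph{Whitney net}, a sum of products of pure ReLU NNs and their differentials. Whitney nets are conforming for all values of their weights. We then prove a Poincar\'e lemma with control of the size: on contractible domains, every closed NN of form degree $k\ge2$ has an efficiently computable potential, and is uniformly within $\varepsilon$ of the exterior derivative of a Whitney net. In both results the size grows only by a factor which is polynomial in $d$, in the bit precision and, for the approximation, in $\log(1/\varepsilon)$. In degree $k=1$, the exact Poincar\'e lemma fails by an exponential factor, and the approximate one fails unless $\#\mathrm P\subset\mathrm{FP/poly}$. Thus, in three dimensions, divergence-free NNs have vector potentials of nearly the same size, whereas curl-free NNs need not have small scalar potentials.
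\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Variational NN methods for electromagnetism and incompressible flow need two kinds of structure. The first is \emph{conformity}: the trial fields must lie in $H(\curl,\Omega)$ or $H(\divv,\Omega)$, while being allowed to jump in the components which these spaces leave free. The second is \emph{exactness}: a constraint such as $\divv B=0$ is imposed by writing $B=\curl A$, and no admissible field should be lost in doing so.

Longo, Opschoor, Disch, Schwab and Zech \cite{LODSZ} obtained both properties by emulating the lowest order finite element (FE) complex with ReLU and BiSU activations. They also showed that BiSU is not needed for the first space of the complex. Their FE-Nets are tied to a mesh. The size is proportional to the number of elements, and a change of the hidden weights in general destroys conformity.

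A deep NN, however, can have a number of pieces which is exponential in its size. This leaves two questions. Is there an architecture which is conforming for \emph{all} weights and contains \emph{every} conforming ReLU--BiSU NN at comparable size? And is the resulting complex exact at comparable size? One would expect a negative answer to the second question, since potentials are integrals, and integrating a NN is a counting problem. We show that this obstruction is confined to form degree one.

\subsection{Previous work}

Exact emulation of scalar FE spaces without BiSU is treated in \cite{HLXZ,LODSZ,HX}. The size bounds there are in terms of the mesh. Richter-Powell, Lipman and Chen \cite{RLC} parametrize divergence-free fields by NN potentials and prove universality. Zhang \cite{Zhang} builds NN classes for $H(\divv)$ and $H(\curl)$ from potentials. Whitney's forms \cite{Whitney} were combined with trainable partitions of unity in \cite{Actor}, and our architecture follows that idea. Hu, Wang and Xu \cite{HWX} construct an exact complex of \emph{shallow} ReLU$^k$ NNs with fixed neurons, under a linear independence assumption. To our knowledge, neither of the two questions above has been answered for deep NNs in positive form degree.

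For scalar functions, the first question is related to the problem of Hertrich and Sering \cite{HS} whether ReLU NNs can efficiently replace algorithms with branching. Support functions of integral polytopes which can be evaluated in polynomial time were recently shown to have ReLU NNs of polynomial size \cite{VEF}. The case $k=0$ of Theorem~\ref{thm:conf} is of this type, and we claim no novelty for it. Our use of simultaneous Diophantine approximation \cite{LLL} follows Frank and Tardos \cite{FT}. The observation that integer hyperplanes which meet a small cube have a common point was used by Meyer auf der Heide \cite{MadH}. Iterated tent maps are a standard device for ReLU NNs, see \cite{Telgarsky}.

\subsection{Contributions}

Consider a ReLU--BiSU NN of size $M$ whose affine pieces have $b$-bit coefficients, and which realizes a $k$-form $\omega$.
\begin{enumerate}
\item If $\omega$ is conforming, then it equals a Whitney net of size $M\poly(d,b)$ (Theorem~\ref{thm:conf}). This holds for all $0\le k\le d$.
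\item If $\omega$ is closed, $k\ge2$ and $\Omega$ is contractible, then $\omega$ has an exact potential of complexity $M\poly(d,b)$. Moreover, $\|\omega-\dd\eta_\varepsilon\|_{L^\infty}\le\varepsilon$ for a Whitney net $\eta_\varepsilon$ of size $M\poly(d,b,\log(1/\varepsilon))$ (Theorem~\ref{thm:poincare}).
\item For $k=1$, exact potentials can require exponential complexity. Approximate potentials of polynomial complexity do not always exist unless $\#\mathrm P\subset\mathrm{FP/poly}$ (Theorem~\ref{thm:degreeone}).
\end{enumerate}
The upper bounds are linear in $M$ and do not involve the number of pieces. In fixed dimension, for NNs whose depth and word length are polylogarithmic in $M$, the overhead is polylogarithmic (Corollary~\ref{cor:3d}). Nonconvex Lipschitz polytopes are included.

\subsection{Layout}

Section~\ref{sec:nn} introduces the NNs and the elementary constructions which we use. Section~\ref{sec:conf} treats conformity and Section~\ref{sec:pot} treats potentials. Section~\ref{sec:concl} contains the three-dimensional case and conclusions. The construction of one auxiliary NN is deferred to Appendix~\ref{sec:proofs}.

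\subsection{Notation}

We write $\poly$ for a polynomial with absolute coefficients, which may change from line to line. The maximum norm is $|\cdot|$ and the Euclidean norm is $|\cdot|_2$. Throughout, $n:=d+1$, and $\hat x:=(1,x)\in\R^n$ for $x\in\R^d$. Coordinates on $\R^n$ are $z_0,\dots,z_d$. The positive integers $M$ and $b$ always satisfy $M\ge d$ and $b\ge\log_2M$.

\subsubsection{Chambers and domains}

Let $\calA_b:=\{a\in\Z^n:0<|a|\le2^b\}$. The hyperplanes $\{x:a\cdot\hat x=0\}$, $a\in\calA_b$, cut $\R^d$ into open convex \emph{chambers}. For $p,z\in\R^n$ we define
\begin{align*}
p\preceq z\quad&:\Longleftrightarrow\quad a\cdot p\ge0\ \text{ for all }a\in\calA_b\text{ with }a\cdot z\ge0,\\
\fl(p)&:=\{y\in\R^n: a\cdot y=0\ \text{ for all }a\in\calA_b\text{ with }a\cdot p=0\}.
\end{align*}
If $x\in[0,1]^d$ and $0\ne p\preceq\hat x$, then $0\le p_i\le p_0$ for all $i$. Hence $p$ is a positive multiple of some $\hat x'$, and $x'$ lies in every closed chamber which contains $x$.

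The domain $\Omega\subset(0,1)^d$ is Lipschitz. We assume that $\overline\Omega$ is a union of $d$-dimensional convex polytopes, described by at most $2M$ inequalities $a\cdot\hat x\ge0$, $a\in\calA_b$, in total. In particular, $\overline\Omega$ is a union of closed chambers. The unit cube is always admissible. Any fixed Lipschitz polytope in the cube with rational vertices is admissible for large enough $M$ and $b$.

\subsubsection{De Rham complex}

A $k$-form is identified with its $\binom dk$ coefficient functions. It is \emph{conforming} if it belongs to
\[
H\Lambda^k(\Omega):=\{\omega\in L^2\Lambda^k(\Omega):\dd\omega\in L^2\Lambda^{k+1}(\Omega)\},
\]
and \emph{closed} if $\dd\omega=0$ in the sense of distributions. For $d=3$ these spaces are $H^1$, $H(\curl)$, $H(\divv)$ and $L^2$. A piecewise polynomial form is conforming if and only if its traces on interior facets are single-valued \cite[Section 5]{AFW}.

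Contraction with a vector $x$ is denoted by $\iota_x$. An affine $k$-form is of \emph{lowest order} if it equals $a+\iota_xc$ with a constant $k$-form $a$ and a constant $(k+1)$-form $c$. These are the local shape functions of the Courant, N\'ed\'elec, Raviart--Thomas and piecewise constant elements.

We often use that two Lipschitz maps have the same differential almost everywhere on the set where they agree.

\section{Neural networks}\label{sec:nn}

\subsection{Feedforward NNs}

A NN is a directed acyclic graph in which each non-input neuron applies an activation to an affine combination of its predecessors. A \emph{ReLU NN} uses the identity and $\rho(t)=\max\{0,t\}$. A \emph{ReLU--BiSU NN} may also use $\sigma$, the indicator function of $(0,\infty)$. The \emph{size} is the number of neurons plus the number of nonzero weights and biases. Connections may skip layers. They can be removed with the identity networks of \cite[Section 2]{LODSZ}, at the cost of a factor proportional to the depth.

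\begin{definition}\label{def:prec}
A NN has \emph{precision $b$} if there is a positive integer $D\le2^b$ such that the following numbers are all of the form $j/D$ with $j\in\Z$, $|j|\le2^b$: the weights, the biases, and the coefficients of every affine function which agrees with the input of some neuron on a nonempty open set.
\end{definition}

A NN of size $M$ and depth $L$ with parameters in $2^{-\beta}\Z\cap[-2^\beta,2^\beta]$ has precision
\begin{equation}\label{eq:prec}
b=O(L(\beta+\log M)),
\end{equation}
by induction over the layers. In the same way, every NN with rational parameters has precision polynomial in its encoding length. The composition of two ReLU NNs of size $M$ and precision $b$ has precision $O(b)$.

\subsection{Whitney nets}

\begin{definition}\label{def:whitney}
A \emph{monomial $k$-form of degree $r$} on $\R^m$ is a form $y_{i_1}\cdots y_{i_r}\,\dd y_{j_1}\wedge\dots\wedge\dd y_{j_k}$. A \emph{Whitney net of degree $r$} is a pullback
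\begin{equation}\label{eq:whitney}
U^*\alpha=\sum U_{i_1}\cdots U_{i_r}\,\dd U_{j_1}\wedge\dots\wedge\dd U_{j_k},
\end{equation}
where $U:\R^d\to\R^m$ is realized by a ReLU NN and $\alpha$ is a sum of such monomials. Its size is the size of the NN plus the total number of factors in $\alpha$. Its precision is that of the NN.
\end{definition}

For every Lipschitz map $U$, mollification and dominated convergence give
\begin{equation}\label{eq:commute}
\dd(U^*\alpha)=U^*\dd\alpha\in L^\infty\Lambda^{k+1}(\Omega).
\end{equation}
Hence Whitney nets are conforming for all real values of their weights, and the exterior derivative of a Whitney net is a Whitney net with the same $U$. The lowest order FE spaces are obtained from hat functions, which are ReLU NNs by \cite[Section 4]{LODSZ}.

\subsection{Expression of specific functions}

Minima, maxima, absolute values and the function $\clip(v,m):=\max\{-m,\min\{v,m\}\}$, $m\ge0$, are ReLU NNs of constant size. We apply $\clip$ to vectors componentwise.

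A ReLU NN cannot output a nonconstant bit $\beta\in\{0,1\}$. It can, however, work with the product $m\beta$, where $m\ge0$ vanishes wherever $\beta$ jumps. We call $m\beta$ the bit $\beta$ \emph{at scale $m$}. An integer is given at scale $m$ if the binary digits of its positive and negative parts are.

\begin{lemma}[Scaled logic]\label{lem:logic}
\begin{enumerate}
\item[(i)] For a Boolean circuit with $\Gamma$ gates, a ReLU NN of size $O(\Gamma)$ maps $m$ and the input bits at scale $m$ to the output bits at scale $m$. The input of each of its neurons lies in $\{-m,0,m\}$.
\item[(ii)] Let $K>0$. A ReLU NN of size $O(\ell)$ maps an $\ell$-bit integer $c$ at scale $m$ and a real number $v$ with $|v|\le Km$ to $cv$.
\end{enumerate}
\end{lemma}
\begin{proof}
Negation and conjunction are given by $\rho(m-m\beta)$ and $\rho(m\beta+m\beta'-m)$. For (ii), use $\beta v=\clip(v,Km\beta)$ for each digit $\beta$, and sum with the weights $\pm2^i$.
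\end{proof}

We call $f:\Omega\to\R^\nu$ \emph{$b$-piecewise affine} if it is affine on every chamber in $\Omega$, with coefficients $j/D$ as in Definition~\ref{def:prec}. An \emph{$\ell$-bit piece circuit} for $f$ is a Boolean circuit with the following property. Its input is a vector $p\in\Z^n$ with $\ell$-bit entries. If $p$ is a positive multiple of $\hat x$ with $x\in\overline\Omega$, it returns the numerators of the coefficients of $f$ on some chamber $C\subset\Omega$ with $x\in\overline C$.

\begin{lemma}\label{lem:piece}
The realization of a ReLU--BiSU NN of size $M$ and precision $b$ is affine on every chamber and is $b$-piecewise affine. It has an $\ell$-bit piece circuit with $M\poly(d,b,\ell)$ gates.
\end{lemma}
\begin{proof}
Fix a chamber and proceed through the NN. If the input of a neuron is affine on the chamber, it has constant sign there by Definition~\ref{def:prec}. So its output is affine too.

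For each convex polytope in the description of $\overline\Omega$, store an interior point with $\poly(d,b)$ bits, for instance the barycenter of $n$ affinely independent vertices. The circuit finds a polytope which contains $x$. Let $o$ be its stored point. For all small $\epsilon>0$, the points $x+\epsilon(o-x)+\sum_i\epsilon^{i+1}e_i$ lie in one chamber $C\subset\Omega$, and $x\in\overline C$. The sign of an affine function $g$ at these points is that of the first nonzero entry of $(g(x),g(o),\partial_1g,\dots,\partial_dg)$. Thus the affine pieces on $C$ can be propagated through the NN with $\poly(d,b,\ell)$ gates per neuron and weight.
\end{proof}

\section{ReLU NN emulation of conforming forms}\label{sec:conf}

On a face where several pieces meet, a conforming form has no well-defined value, but it has a well-defined trace. We will express the form through such traces alone. The geometric part of this task is done by one ReLU NN, which depends only on $d$ and $b$.

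\subsection{The flag net}

We first recall a consequence of lattice basis reduction, cf.\ \cite{FT}.

\begin{lemma}\label{lem:round}
Let $0<\vartheta\le2^{-b}/(2n)$ be rational and $Q:=2^{n^2}(2/\vartheta)^n$. A polynomial time algorithm assigns to each $g\in\mathbb Q^n$ an integer $1\le q\le Q$ and a vector $w\in\Z^n$ such that
\[
|qz-w|\le\vartheta\quad\text{and}\quad w\preceq z\qquad\text{for all }z\in\R^n\text{ with }|z-g|\le\vartheta/(2Q).
\]
\end{lemma}
\begin{proof}
By \cite[Proposition 1.39]{LLL}, one finds $1\le q\le Q$ and $w$ with $|qg-w|\le\vartheta/2$ in polynomial time. This gives the first claim. If $a\in\calA_b$ and $a\cdot z\ge0$, then the integer $a\cdot w$ is at least $-n2^b\vartheta\ge-1/2$, and so it is nonnegative.
\end{proof}

\begin{proposition}[Flag net]\label{prop:flag}
There are integers $S,\ell\le\poly(d,b)$ and $K\le2^{\poly(d,b)}$, and a ReLU NN of size and precision $\poly(d,b)$, with the following property. From $z\in\R^n$ the NN computes
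\begin{itemize}
\item vectors $y_0=0,\ y_1,\dots,y_{S-1},\ y_S=z$ in $\R^n$,
\item numbers $m_1,\dots,m_S\ge0$,
\item for each $s=1,\dots,S$, a vector $p_s\in\Z^n$ with $\ell$-bit entries, given at scale $m_s$.
\end{itemize}
For all $s$ it holds that $|y_s-y_{s-1}|\le Km_s$. Whenever $m_s>0$,
\begin{equation}\label{eq:flag}
0\ne p_s\preceq z\qquad\text{and}\qquad y_{s-1},\,y_s\in\fl(p_s).
\end{equation}
\end{proposition}

The proof is given in Appendix~\ref{sec:proofs}. Since all outputs are continuous in $z$, the vector $p_s$ is locally constant on the open set $\{m_s>0\}$.

\subsection{Homogeneous extension of the pieces}

Let $\varpi(z):=(z_1,\dots,z_d)/z_0$. For an affine $k$-form $\psi$ on $\R^d$ we set
\[
\widehat\psi:=z_0^{k+r}\,\varpi^*\psi,
\]
where $r=1$ if all forms under consideration are of lowest order, and $r=2$ otherwise. Then $\psi$ is the pullback of $\widehat\psi$ under $x\mapsto\hat x$. For index sets $I,J\subset\{1,\dots,d\}$ with $k$ and $k+1$ elements,
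\[
z_0^{k+1}\varpi^*\dd x_I=\iota_z(\dd z_0\wedge\dd z_I),\qquad z_0^{k+1}\varpi^*(\iota_x\dd x_J)=\iota_z\dd z_J.
\]
Indeed, in each identity both sides are annihilated by $\iota_z$, have the same homogeneity, and have the same trace on $\{z_0=1\}$. It follows that
\begin{equation}\label{eq:monomials}
\widehat\psi=\sum_\mu c_\mu\,\mu,
\end{equation}
where $\mu$ runs through a fixed list of at most $n^2\binom dk$ monomial $k$-forms of degree $r$ on $\R^n$, with repetitions allowed. Each $c_\mu$ is, up to a fixed sign, one of the coefficients of $\psi$.

\begin{lemma}\label{lem:trace}
Let $\omega\in H\Lambda^k(\Omega)$ have an affine piece $\omega_C$ on each chamber $C\subset\Omega$. If $C,C'\subset\Omega$ are chambers and $x\in\overline C\cap\overline{C'}$, then $\widehat\omega_C$ and $\widehat\omega_{C'}$ have the same trace on $\fl(\hat x)$.
\end{lemma}
\begin{proof}
As $\Omega$ is Lipschitz, $x$ has an open neighborhood $O$ such that $O\cap\Omega$ is connected and every hyperplane of the arrangement which meets $O$ contains $x$. The set $O\cap\Omega$ stays connected when the intersections of distinct hyperplanes are removed. Hence $C$ and $C'$ are joined by a chain of chambers in which neighbors share a facet in $\Omega$, lying in a hyperplane $\{x':a\cdot\hat x'=0\}$ through $x$. By conformity, the two neighboring pieces have the same trace on that hyperplane. Pulling back by $\varpi$, their extensions have the same trace on $a^\perp$, which contains $\fl(\hat x)$.
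\end{proof}

\subsection{Exact emulation}

\begin{proposition}\label{prop:core}
Consider finitely many conforming $k$-forms whose coefficient functions together form a $b$-piecewise affine map into $\R^\nu$. Assume that this map has an $\ell$-bit piece circuit with $\Gamma$ gates, with $\ell$ as in Proposition~\ref{prop:flag}.

Then the forms agree almost everywhere in $\Omega$ with Whitney nets of degree $r$ with a common $U$, of total size $(\Gamma+\nu)\poly(d,b)$ and precision $\poly(d,b)$. For $k=0$, they are the outputs of a ReLU NN with these bounds, everywhere in $\overline\Omega$.
\end{proposition}
\begin{proof}
Let $\omega$ be one of the forms. We apply the flag net to $z=\hat x$ and regard its outputs as functions of $x\in\Omega$. Where $m_s>0$, let $\omega_s$ be the piece of $\omega$ which the circuit returns on input $p_s$. It is locally constant on $\{m_s>0\}$.

\textbf{Step 1.} We claim that, almost everywhere,
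\begin{equation}\label{eq:telescope}
\omega=\sum_{s=1}^S\mathbf 1_{\{m_s>0\}}\big(y_s^*\widehat\omega_s-y_{s-1}^*\widehat\omega_s\big).
\end{equation}
Fix a chamber $C\subset\Omega$. Since $y_0=0$ and $y_S=\hat x$, we have $\omega=\sum_s(y_s^*\widehat\omega_C-y_{s-1}^*\widehat\omega_C)$ on $C$. On $\{m_s=0\}$ the maps $y_s$ and $y_{s-1}$ agree, so the $s$-th term vanishes almost everywhere on that set.

Let $x\in C$ with $m_s(x)>0$. By \eqref{eq:flag}, $p_s$ is a positive multiple of $\hat x'$ for some $x'\in\overline C$. By Lemma~\ref{lem:trace}, $\widehat\omega_C$ and $\widehat\omega_s$ have the same trace on $\fl(p_s)$. Near $x$, both $y_s$ and $y_{s-1}$ take values in this fixed subspace. We may therefore replace $\widehat\omega_C$ by $\widehat\omega_s$ in the $s$-th term, which proves \eqref{eq:telescope}.

\textbf{Step 2.} Write $\widehat\omega_s=\sum_\mu c_{s,\mu}\mu$ as in \eqref{eq:monomials}. Changing one factor at a time, we express $y_s^*\mu-y_{s-1}^*\mu$ as a sum of $r+k$ products. In each of them, one factor is $v$ or $\dd v$ for a component $v$ of $y_s-y_{s-1}$. The other factors are components of $y_s$ or $y_{s-1}$, or their differentials.

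By Lemma~\ref{lem:logic}(i), we can run the piece circuit on $p_s$ at scale $m_s$. Since $|v|\le Km_s$, Lemma~\ref{lem:logic}(ii) and the fixed weight $1/D$ give a ReLU NN for the function $\tilde v$ which equals $c_{s,\mu}v$ on $\{m_s>0\}$ and vanishes elsewhere. As $c_{s,\mu}$ is locally constant there,
\[
\dd\tilde v=\mathbf 1_{\{m_s>0\}}\,c_{s,\mu}\,\dd v\qquad\text{almost everywhere.}
\]
Replacing $v$ by $\tilde v$ thus absorbs both the indicator function and the coefficient. This turns \eqref{eq:telescope} into an expression of the form \eqref{eq:whitney}.

\textbf{Step 3.} We used one flag net, $S$ copies of the circuit, and at most $S(r+k)n^2\nu$ products with one multiplication each. This gives the size bound. The input of every neuron outside the flag net is, at each point, a combination of $m_s$ and $v$ with coefficients in $D^{-1}\Z$ of modulus at most $2^{\poly(d,b)}$. This gives the precision bound.

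For $k=0$ all affine functions are of lowest order. Then $r=1$, and $\omega$ is a sum of $\poly(d)$ outputs of $U$. Equality on $\overline\Omega$ follows by continuity.
\end{proof}

Together with Lemma~\ref{lem:piece}, this proves our first main result.

\begin{theorem}\label{thm:conf}
Let $0\le k\le d$, and let $\omega\in H\Lambda^k(\Omega)$ be realized by a ReLU--BiSU NN of size $M$ and precision $b$. Then $\omega$ agrees almost everywhere with a Whitney net of size $M\poly(d,b)$ and precision $\poly(d,b)$. Its degree is $1$ if the pieces of $\omega$ are of lowest order, and $2$ otherwise.
\end{theorem}

\section{NN emulation of potentials}\label{sec:pot}

A \emph{contraction} of $\Omega$ is a continuous map $H:[0,1]\times\R^d\to\overline\Omega$ such that $H(0,\cdot)$ is constant and $H(1,x)=x$ for $x\in\overline\Omega$. In Sections~\ref{sec:centers}--\ref{sec:poincare} we assume that $\Omega$ has a contraction realized by a ReLU NN of size $O(M)$ and precision $b$. It is then Lipschitz with constant $\Lambda:=n2^b$ in the maximum norm.

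For the cube, take $H(t,x)_i=\min\{t,\rho(x_i)\}$. Every fixed contractible $\Omega$ satisfies the assumption for large enough $M$ and $b$. Indeed, relative simplicial approximation \cite{Zeeman} gives a piecewise linear contraction on $[0,1]^{d+1}$ with rational pieces. Its components are maxima of minima of these pieces, and we precompose with the projection of $x$ onto the cube.

The classical potential of a closed form is an integral along the path $t\mapsto H(t,x)$, which may cross exponentially many pieces. We perturb the contraction so that it depends on $x$ only during $d$ very short time intervals, whose positions are determined by the fine digits of $x$. At all other times it has rank at most one, and a form of degree $k\ge2$ contributes nothing. It remains to integrate over the short intervals, and we begin with the tool for this.

\subsection{Moving nearby points into a common chamber}\label{sec:centers}

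We use Lemma~\ref{lem:round} with $\vartheta=2^{-b}/(2n)$. Let $h$ be the largest power of two with $(4\Lambda+1)h\le\vartheta/(2Q)$. Then $\log(1/h)\le\poly(d,b)$.

For a grid point $g\in h\Z^d\cap[0,1]^d$, let $(q,w)$ be assigned to $\hat g$ by the lemma. Since $|q-w_0|<1$, we have $w_0=q$. Put $Y(g):=\varpi(w)$, which lies in $[0,1]^d$ because $w\preceq\hat g$. Let $R$ be the continuous piecewise linear interpolant of the values $Y(g)$ on the Kuhn triangulation of the grid. This is the triangulation cut out by the hyperplanes $x_i\in h\Z$ and $x_i-x_j\in h\Z$.

\begin{lemma}\label{lem:centers}
\begin{enumerate}
\item[(i)] If $x,x'\in[0,1]^d$ and $|x-x'|\le4\Lambda h$, then $R(x')$ lies in every closed chamber which contains $x$.
\item[(ii)] Let $U$ be a ReLU NN of size $M$ and precision $b$, and let $W:=U\circ R$. Then $W$ can be evaluated exactly at $\ell$-bit rational points by a Boolean circuit with $M\poly(d,b,\ell)$ gates. For every positive integer $B$ there is a ReLU NN $\widetilde W$ of size $M\poly(d,b,B)$ and precision $\poly(d,b,B)$ with
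\[
\max_i\|W_i-\widetilde W_i\|_{W^{1,\infty}((0,1)^d)}\le2^{-B}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Each vertex $g$ of a Kuhn simplex containing $x'$ satisfies $|\hat g-\hat x|\le\vartheta/(2Q)$. By Lemma~\ref{lem:round}, $Y(g)$ lies in every closed chamber which contains $x$. Convexity gives (i).

In particular, the points $Y(g)$ belonging to one simplex lie in a common closed chamber, on which $U$ is affine. Hence $W$ is the Kuhn interpolant of the values $U(Y(g))$. By Lemma~\ref{lem:round} and Lemma~\ref{lem:piece} for the cube, a circuit with $M\poly(d,b)$ gates computes these rational values from $g$. A simplex containing a given point is found by rounding and sorting its coordinates. This gives the exact evaluation.

Now round the nodal values to multiples of $2^{-B-d}h$, and let $\widetilde W$ be the interpolant. It satisfies the error bound. It is continuous and $b'$-piecewise affine with $b'=\poly(d,b,B)$, and the procedure just described gives a piece circuit with $M\poly(d,b,B)$ gates. Proposition~\ref{prop:core} with $k=0$ provides the NN.
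\end{proof}

\subsection{A contraction with few steps of higher rank}

\begin{lemma}\label{lem:steps}
There are ReLU NNs $P_0,\dots,P_{2d+2}:\Omega\to\overline\Omega$ of size $M\poly(d,b)$ and precision $\poly(d,b)$ with the following properties.
\begin{enumerate}
\item[(i)] $P_0$ is constant and $P_{2d+2}$ is the identity.
\item[(ii)] $|P_{2i}-P_{2i-1}|\le4\Lambda h$ on $\Omega$ for $i=1,\dots,d+1$.
\item[(iii)] For $i=0,\dots,d$, the maps $P_{2i}$ and $P_{2i+1}$ agree outside an open set, on which each of them locally factors through a real-valued Lipschitz function and a Lipschitz curve.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1.} Let $\tau$ and $E$ be the continuous $6h$-periodic functions which are affine between consecutive points of $h\Z$ and have the values
\[
\begin{array}{c|rrrrrr}
\xi/h&0&1&2&3&4&5\\\hline
\tau(\xi)&-1&-1&1&1&1&-1\\
E(\xi)/h&0&1&2&0&-2&-1
\end{array}
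\]
On $[0,1]$, the functions $\tau$, $E$ and $E(\cdot-3h)$ are ReLU NNs of size and precision $\poly(d,b)$, by Proposition~\ref{prop:core} in dimension one. For $t,\xi\in[0,1]$ define
\[
\theta:=\min\{h,\rho(t-\tau(\xi))\},\qquad
\chi(t,\xi):=\xi-\clip\big(E(\xi),2\theta\big)-\clip\big(E(\xi-3h),2h-2\theta\big).
\]
Then $|\chi(t,\xi)-\xi|\le2h$. Moreover,
\begin{equation}\label{eq:frozen}
\chi(t,\xi)\in3h\Z\qquad\text{unless}\quad\tau(\xi)<t<\tau(\xi)+h.
\end{equation}
To see this, let first $t\ge\tau(\xi)+h$. Then $\theta=h$ and $\tau(\xi)<1$. So $\xi$ is within $2h$ of $6h\Z$, and $\chi=\xi-E(\xi)\in6h\Z$. If $t\le\tau(\xi)$, then $\theta=0$ and $\tau(\xi)>-1$. So $\xi-3h$ is within $2h$ of $6h\Z$, and $\chi=\xi-E(\xi-3h)\in3h+6h\Z$.

\textbf{Step 2.} Let $\tau_1\le\dots\le\tau_d$ be the numbers $\tau(x_1),\dots,\tau(x_d)$ in increasing order. They are computed by $O(d^2)$ minima and maxima. Put $\tau_{d+1}:=2$, write $[t]:=\min\{1,\rho(t)\}$, and define
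\[
t_0:=0,\qquad t_{2i-1}:=[\tau_i]\quad(1\le i\le d+1),\qquad t_{2i}:=[\min\{\tau_i+h,\tau_{i+1}\}]\quad(1\le i\le d).
\]
These functions of $x$ satisfy $0=t_0\le t_1\le\dots\le t_{2d+1}=1$ and $t_{2i}-t_{2i-1}\le h$. Let $P_{2d+2}(x):=x=H(1,x)$ and
\[
P_j(x):=H\big(t_j(x),\,\chi(t_j(x),x_1),\dots,\chi(t_j(x),x_d)\big),\qquad j=0,\dots,2d+1.
\]
Properties (i) and (ii), and the bounds on size and precision, follow directly.

\textbf{Step 3.} Outside the open set $O_i:=\{t_{2i}<t_{2i+1}\}$, the maps $P_{2i}$ and $P_{2i+1}$ agree. On $O_i$ we have $t_{2i+1}>0$, so that $t_{2i+1}\le\tau_{i+1}$. If $i\ge1$, then also $t_{2i}<1$, and the minimum in the definition of $t_{2i}$ is $\tau_i+h$. Hence $t_{2i}\ge\tau_i+h$.

Consequently, on $O_i$ neither $t_{2i}$ nor $t_{2i+1}$ lies in any of the intervals $(\tau_l,\tau_l+h)$, $1\le l\le d$. By \eqref{eq:frozen}, for $j\in\{2i,2i+1\}$ the continuous functions $x\mapsto\chi(t_j(x),x_l)$ take values in $3h\Z$ on $O_i$. They are therefore locally constant, and $P_j$ locally depends on $x$ only through $t_j(x)$.
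\end{proof}

\subsection{The Poincar\'e lemma in degrees $k\ge2$}\label{sec:poincare}

We can now prove our second main result. By Theorem~\ref{thm:conf}, it applies to every closed form of degree $k\ge2$ which is realized by a ReLU--BiSU NN with rational parameters.

\begin{theorem}\label{thm:poincare}
Let $2\le k\le d$, and let the closed $k$-form $\omega$ on $\Omega$ be a Whitney net of degree $r$, size $M$ and precision $b$.
\begin{enumerate}
\item[(i)] It holds that $\omega=\dd(V^*\beta)$, where $\beta$ is a sum of $M\poly(d,r)$ monomial $(k-1)$-forms of degree $r+1$. The map $V$ is continuous and piecewise linear, and can be evaluated exactly at $\ell$-bit rational points by a Boolean circuit with $M\poly(d,b,r,\ell)$ gates.
\item[(ii)] For every $\varepsilon\in(0,1/2)$ there is a Whitney net $\eta_\varepsilon$ of degree $r+1$ with
\[
\|\omega-\dd\eta_\varepsilon\|_{L^\infty(\Omega)}\le\varepsilon.
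\]
It has size $M\poly(d,b,r,\log(1/\varepsilon))$ and precision $\poly(d,b,r,\log(1/\varepsilon))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\omega=U^*\alpha$. Put $R_j:=R\circ P_j$ for $j\le2d+1$, let $R_{2d+2}$ be the identity, and set $F_j:=U\circ R_j$. Thus $F_j=W\circ P_j$ for $j\le2d+1$, and $F_{2d+2}=U$.

\textbf{Step 1.} Let $0\le i\le d$. On the open set in Lemma~\ref{lem:steps}(iii), the differentials of $F_{2i}$ and $F_{2i+1}$ have rank at most one. Since $k\ge2$, both pullbacks of $\alpha$ vanish there. Outside this set the two maps agree. Hence $F_{2i}^*\alpha=F_{2i+1}^*\alpha$ almost everywhere. As $F_0$ is constant, we obtain
\begin{equation}\label{eq:short}
\omega=\sum_{i=1}^{d+1}\big(F_{2i}^*\alpha-F_{2i-1}^*\alpha\big).
\end{equation}
This is the only place where $k\ge2$ is used.

\textbf{Step 2.} Let $1\le i\le d+1$ and $\Psi_i(s,x):=(1-s)F_{2i-1}(x)+sF_{2i}(x)$. For a polynomial form $\gamma$ on the target space of $U$, define $\calK_i\gamma:=\int_0^1\iota_{\partial_s}\Psi_i^*\gamma\,\dd s$. Cartan's homotopy formula reads
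\begin{equation}\label{eq:cartan}
F_{2i}^*\alpha-F_{2i-1}^*\alpha=\dd\calK_i\alpha+\calK_i\dd\alpha.
\end{equation}
It is the pullback of an identity between polynomial forms under the Lipschitz map $(F_{2i-1},F_{2i})$, so it holds by \eqref{eq:commute}.

We show that $\calK_i\dd\alpha=0$. Given $x$, choose a closed chamber $Z\subset\overline\Omega$ containing $P_{2i}(x)$. By Lemmas~\ref{lem:centers}(i) and \ref{lem:steps}(ii), both $R_{2i-1}(x)$ and $R_{2i}(x)$ lie in $Z$. Since $U$ is affine on $Z$,
\[
\Psi_i=U\circ\Theta_i,\qquad\text{where}\quad\Theta_i(s,x):=(1-s)R_{2i-1}(x)+sR_{2i}(x)\in\overline\Omega.
\]
For a closed chamber $Z\subset\overline\Omega$, let $U_Z$ be the affine map which agrees with $U$ on $Z$. The polynomial form $U_Z^*\dd\alpha$ equals $\dd\omega=0$ in the interior of $Z$, and so it vanishes identically. Almost everywhere on $\Theta_i^{-1}(Z)$ we therefore have $\Psi_i^*\dd\alpha=\Theta_i^*U_Z^*\dd\alpha=0$. These finitely many sets cover $[0,1]\times\Omega$, which proves the claim.

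By \eqref{eq:short} and \eqref{eq:cartan},
\begin{equation}\label{eq:potential}
\omega=\dd\eta,\qquad\eta:=\sum_{i=1}^{d+1}\calK_i\alpha.
\end{equation}

\textbf{Step 3.} Each monomial of $\alpha$ contributes $k$ terms to $\iota_{\partial_s}\Psi_i^*\alpha$. Up to sign, such a term is a product of one component of $F_{2i}-F_{2i-1}$, of $r$ components of $\Psi_i(s,\cdot)$, and of $k-1$ differentials of components of $\Psi_i(s,\cdot)$. It is a polynomial in $s$ of degree less than $r+k$. The Newton--Cotes rule with $r+k$ nodes integrates it exactly, and has rational nodes and weights with $\poly(d,r)$ bits.

Hence $\eta=V^*\beta$ with $\beta$ as in (i). Each component of $V$ is a fixed rational combination of one component of $F_{2i-1}$ and one of $F_{2i}$, for some $i$. Assertion (i) now follows from Lemmas~\ref{lem:piece}, \ref{lem:centers}(ii) and \ref{lem:steps}.

\textbf{Step 4.} Replace $W$ by $\widetilde W$ in the definition of $V$. This gives a ReLU NN $\widetilde V$ of size $M\poly(d,b,r,B)$ and precision $\poly(d,b,r,B)$. The Lipschitz constants of the $P_j$ and the $W^{1,\infty}$-norms of the components of $V$ are at most $2^{\poly(d,b,r)}$. Therefore
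\[
\max_j\|V_j-\widetilde V_j\|_{W^{1,\infty}(\Omega)}\le2^{\poly(d,b,r)-B}.
\]
Set $\eta_\varepsilon:=\widetilde V^*\beta$. By \eqref{eq:commute}, $\omega-\dd\eta_\varepsilon=V^*\dd\beta-\widetilde V^*\dd\beta$. The form $\dd\beta$ consists of at most $2^b\poly(d,r)$ monomials with $r+k$ factors each. Changing one factor at a time gives $\|\omega-\dd\eta_\varepsilon\|_{L^\infty}\le2^{\poly(d,b,r)-B}$. The choice $B=\poly(d,b,r)+\lceil\log_2(1/\varepsilon)\rceil$ proves (ii).
\end{proof}

\subsection{Failure in degree one}

Recall that $\#\mathrm P$ is the class of functions which count the witnesses of a polynomial time predicate, and that $\mathrm{FP/poly}$ is the class of functions with Boolean circuits of polynomial size.

\begin{theorem}\label{thm:degreeone}
Fix $d\ge1$ and let $\Omega=(0,1)^d$.
\begin{enumerate}
\item[(i)] For every $\nu\ge2$ there is a closed $1$-form, realized by a ReLU--BiSU NN of size and precision $O(\nu)$, such that for each of its potentials $\varphi$ the rational number $\varphi(e_1)-\varphi(0)$ has a reduced denominator with at least $c2^\nu$ bits. Here $c>0$ is an absolute constant. In particular, Theorem~\ref{thm:poincare}(i) is false for $k=1$.
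\item[(ii)] Suppose that for every closed $1$-form $\omega$ realized by a ReLU--BiSU NN of size $M$ and precision $b$, and every $\varepsilon\in(0,1/2)$, there is a Whitney net $\varphi$ of size and precision $\poly(M,b,\log(1/\varepsilon))$ with $\|\omega-\dd\varphi\|_{L^\infty}\le\varepsilon$. Then $\#\mathrm P\subset\mathrm{FP/poly}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every form $f(x_1)\,\dd x_1$ is closed. For almost every $\xi_0:=x_1\in(0,1)$, the recursion
\[
\beta_i:=\sigma(2\xi_{i-1}-1),\qquad\xi_i:=2\xi_{i-1}-\beta_i
\]
produces the binary digits $\beta_i$ of $x_1$ and remainders $\xi_i\in(0,1)$.

(i) The point $x_1$ lies in the $j$-th dyadic interval of length $2^{-\nu}$, where $j=1+\sum_{i\le\nu}2^{\nu-i}\beta_i$. Let
\[
f(x_1):=\sigma(1-j\xi_\nu)=\sigma\Big(1-\xi_\nu-\sum_{i\le\nu}2^{\nu-i}\min\{\xi_\nu,\beta_i\}\Big).
\]
This NN has size and precision $O(\nu)$. It equals one on a fraction $1/j$ of the $j$-th interval and zero on the rest. Hence $\varphi(e_1)-\varphi(0)=2^{-\nu}\sum_{j\le2^\nu}1/j$. Each prime in $(2^{\nu-1},2^\nu]$ divides exactly one index $j$, and so it divides the reduced denominator. By the prime number theorem and Bertrand's postulate, the product of these primes has at least $c2^\nu$ bits.

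By Theorem~\ref{thm:conf}, the form is a Whitney net of size and precision $\poly(\nu)$. A potential as in Theorem~\ref{thm:poincare}(i) would have values with $\poly(\nu)$ bits at $0$ and $e_1$, which is impossible for large $\nu$.

(ii) Consider a function in $\#\mathrm P$. On inputs $a\in\{0,\dots,2^\nu-1\}$, its value $N(a)$ is the number of strings of length $\nu'=\poly(\nu)$ which are accepted, together with $a$, by a circuit of polynomial size. Let $f(x_1)$ be the output of this circuit on the digits $\beta_1,\dots,\beta_{\nu+\nu'}$. By Lemma~\ref{lem:logic} with $m=1$, this is a NN of size and precision $\poly(\nu)$. Its integral over $[a2^{-\nu},(a+1)2^{-\nu}]$ is $2^{-\nu-\nu'}N(a)$.

Take $\varphi$ for $\varepsilon=2^{-\nu'-2}$. Then $N(a)$ is the integer nearest to
\[
2^{\nu+\nu'}\big(\varphi((a+1)2^{-\nu}e_1)-\varphi(a2^{-\nu}e_1)\big).
\]
The net $\varphi$ does not depend on $a$, and by Lemma~\ref{lem:piece} it can be evaluated by a circuit of size $\poly(\nu)$.
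\end{proof}

\section{Consequences and conclusions}\label{sec:concl}

\subsection{Vector fields in three dimensions}

Combining \eqref{eq:prec} with Theorems~\ref{thm:conf} and \ref{thm:poincare} gives the following. For the last item, note that every $3$-form on a three-dimensional domain is closed.

\begin{corollary}\label{cor:3d}
Fix a Lipschitz polyhedron $\Omega\subset(0,1)^3$ with rational vertices. Let $v$ be realized by a ReLU--BiSU NN of size $M$ and depth $L$, with parameters in $2^{-\beta}\Z\cap[-2^\beta,2^\beta]$.
\begin{enumerate}
\item[(i)] If $v\in H(\curl,\Omega)$, then $v=\sum_iu_iu_i'\nabla w_i$.
\item[(ii)] If $v\in H(\divv,\Omega)$, then $v=\sum_iu_iu_i'\,\nabla w_i\times\nabla w_i'$.
\end{enumerate}
Here all factors are outputs of one ReLU NN, and the total size is $O(M\poly(L,\beta,\log M))$. If $\Omega$ is contractible, then in addition:
\begin{enumerate}
\item[(iii)] If $\divv v=0$, then $\|v-\curl A\|_{L^\infty}\le\varepsilon$ for a Whitney net $A\in H(\curl,\Omega)$.
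\item[(iv)] If $v$ is scalar, then $\|v-\divv A\|_{L^\infty}\le\varepsilon$ for a Whitney net $A\in H(\divv,\Omega)$.
\end{enumerate}
In (iii) and (iv), the size is $O(M\poly(L,\beta,\log M,\log(1/\varepsilon)))$. The implied constants depend only on $\Omega$.
\end{corollary}

\subsection{Conclusions}

For NNs of polylogarithmic depth and word length in fixed dimension, every algebraic approximation rate attained by conforming ReLU--BiSU NNs is attained by Whitney nets, up to logarithmic factors. Likewise, for $d=3$ and contractible $\Omega$, every such rate attained by exactly divergence-free NNs is attained by curls of Whitney nets. These architectures keep their structure under arbitrary changes of the weights. Theorem~\ref{thm:degreeone} shows that scalar potentials behave differently. By rotation, it also applies to stream functions in the plane.

Our results concern expressivity and say nothing about training. They require rational weights. The exact potential \eqref{eq:potential} need not be a small Whitney net, because the nodal values of $W$ can have exponentially many different denominators. We do not know whether $\varepsilon=0$ is possible in Theorem~\ref{thm:poincare}(ii). Finally, we impose no boundary conditions on the potential, and we do not bound its norm by that of $\omega$. Its derivative is controlled, but the potential itself can be large and oscillatory.

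\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Dyadic projections}

Orthogonal projections onto rational subspaces have varying denominators. We replace them by projections with a fixed denominator.

\begin{lemma}\label{lem:proj}
Given a list of vectors in $\Z^n$ of encoding length at most $\lambda\ge n$, with span $G$, one can compute in polynomial time a projection $\pi$ onto $G$ with entries in $2^{-B'}\Z$ such that $\|\pi\|_2\le2$ and $\|I-\pi\|_2\le2$. Here $B'=\poly(\lambda)$ depends only on $\lambda$.
\end{lemma}
\begin{proof}
For $G=\{0\}$ take $\pi=0$. Otherwise compute a matrix $X$ whose columns are a basis of the lattice $G\cap\Z^n$. This lattice is a direct summand of $\Z^n$, so there is an integer matrix $T$ with $TX=I$. Both matrices are found in polynomial time by means of the Hermite normal form \cite[Chapter 5]{Schrijver}.

Let $X^+:=(X^\top X)^{-1}X^\top$, and obtain $\widetilde T$ by rounding its entries to $2^{-B'}\Z$. Put
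\[
\pi:=X\big(\widetilde T+(I-\widetilde TX)T\big).
\]
Then $\pi$ maps into $G$ and $\pi X=X$. Its difference from the orthogonal projection $XX^+$ is $X(\widetilde T-X^+)(I-XT)$. This has norm at most one for a suitable $B'=\poly(\lambda)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:flag}}

We construct a continuous version of the decomposition of Frank and Tardos \cite{FT}. Each discrete decision comes with a margin, and the step which depends on the decision is switched off as this margin tends to zero.

Let $J$ be the power of two with $n<J\le2n$, and set
\[
N:=nJ+1,\qquad S:=nN,\qquad\kappa:=3n,\qquad\vartheta:=2^{-b}\kappa^{-N}/(4n).
\]
Let $Q$ be as in Lemma~\ref{lem:round}, and let $B$ be the least integer with $2^{-B}\le\vartheta/(2Q)$. Put $\gamma:=2^{-B}/(2J)$ and $K_0:=2(4\kappa)^S/\gamma$. All these numbers have $\poly(d,b)$ bits.

\medskip\noindent\textbf{Step 1: Reading a direction.} Let $v\in\R^n$ and $j\in\{0,\dots,J-1\}$. For each coordinate $i$ define
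\[
e_{i,0}:=v_i+j2^{-B}|v|/J,\qquad e_{i,l+1}:=2|v|-2|e_{i,l}|\quad(0\le l\le B),
\]
and let $c:=\min_{i,l}|e_{i,l}|$. If $v=0$, then $c=0$.

Let $v\ne0$. As a function of $e_{i,0}\in[-2|v|,2|v|]$, the number $e_{i,l}$ is a zigzag with slopes $\pm2^l$. Each of its affine pieces contains a zero, and all zeros lie in $2^{-B}|v|\Z$. This has two consequences.

First, if $c>0$, the signs of the $e_{i,l}$ locate each $e_{i,0}/|v|$ in an interval of length $2^{-B}$. So they determine a rational vector $g$ with $|g-v/|v||\le2^{-B}$. Lemma~\ref{lem:round} gives $1\le q\le Q$ and $w\in\Z^n$ with
\begin{equation}\label{eq:read}
\big|qv/|v|-w\big|\le\vartheta,\qquad w\preceq v,\qquad0<|w|\le2Q.
\end{equation}
We call $(c,w)$ a \emph{reading} of $v$. The vector $w$ is defined only if $c>0$.

Second, $|e_{i,l}|\ge\dist(e_{i,0},2^{-B}|v|\Z)$. For each $i$, this distance is less than $\gamma|v|$ for at most one $j$. Since $J>n$, at least one of the $J$ readings of $v$ has $c\ge\gamma|v|$.

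\medskip\noindent\textbf{Step 2: The iteration.} Start with $v:=z$, $\delta:=|z|$ and an empty list of readings. Perform $n$ \emph{rounds}. A round begins by appending the $J$ readings of the current $v$ to the list $(c_1,w_1),(c_2,w_2),\dots$, and by replacing $\delta$ with $\min\{\delta,\gamma|v|\}$. It then performs $N$ \emph{steps}. We number all steps consecutively by $s=1,\dots,S$. Step $s$ consists of the assignments
\begin{align*}
\delta&\leftarrow\delta/4,& A_s&:=\{j:c_j>\delta\},& m_s&:=\min\{\delta,\min_j|c_j-\delta|\},\\
G_s&:=\Span\{w_j:j\in A_s\},& v&\leftarrow v-\pi_s\clip(v,K_0m_s),& y_s&:=z-v.
\end{align*}
Here $j$ runs through the current list, and $\pi_s$ is the projection onto $G_s$ from Lemma~\ref{lem:proj}. Put $A_0:=\emptyset$, $G_0:=\{0\}$ and $y_0:=0$.

As $\delta$ does not increase, the sets $A_s$ and the spaces $G_s$ increase with $s$. By induction,
\begin{equation}\label{eq:inG}
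y_s\in G_s,\qquad|y_s-y_{s-1}|\le Km_s\quad\text{with }K:=\kappa K_0.
\end{equation}
Each step multiplies $|v|$ by at most $1+2\sqrt n\le\kappa$. In particular, once $v$ is zero it remains zero.

\medskip\noindent\textbf{Step 3: Termination.} Consider a round which starts with $v\ne0$. Then $\delta>0$ throughout the round. The $N$ intervals $(\delta/2,3\delta/2)$ belonging to its steps are disjoint, and the list has fewer than $N$ entries. So in some step $m_s\ge\delta/2$. We call such a step \emph{good}.

At each step, $\delta\ge4^{-S}\gamma|v'|$ for some earlier value $v'$ of $v$, and hence $\delta\ge(4\kappa)^{-S}\gamma|v|$. In a good step, therefore, $K_0m_s\ge|v|$, and the update is $v\leftarrow(I-\pi_s)v$. The new $v$ satisfies $v=(I-\pi_s)(v-y)$ for all $y\in G_s$. With Euclidean distance, it follows that
\begin{equation}\label{eq:transversal}
|v|\le2\dist(v,G_s).
\end{equation}

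Let $s(t)$ be the first good step of round $t$. We claim that $\dim G_{s(t)}\ge t$ whenever round $t$ starts with $v\ne0$. By Step 1, that round appends a reading with $c\ge\gamma|v|$. Its vector $w$ belongs to all spaces $G_s$ of the round. As $w\ne0$, the claim holds for $t=1$.

Suppose that round $t+1$ starts with $v\ne0$, and write $G:=G_{s(t)}$. If some later space of round $t$ is larger than $G$, the induction step is complete. Otherwise all remaining updates of round $t$ lie in $G$. They preserve $\dist(v,G)$ and multiply $|v|$ by at most $\kappa^N$. By \eqref{eq:transversal}, at the start of round $t+1$,
\[
\dist(qv/|v|,G)\ge\tfrac12\kappa^{-N}>\sqrt n\,\vartheta\qquad\text{for all }q\ge1.
\]
By \eqref{eq:read}, the new vector $w$ is not in $G$. So $G_{s(t+1)}$ is larger than $G$, and the claim follows.

If round $n$ starts with $v\ne0$, then $G_{s(n)}=\R^n$, and step $s(n)$ sets $v$ to zero. In all cases $y_S=z$.

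\medskip\noindent\textbf{Step 4: The vectors $p_s$.} Let $\Delta:=n2^{b+1}Q+1$ and
\[
p_s:=\sum_{j\in A_s}\Delta^{nJ-j}w_j.
\]
This integer vector has $\poly(d,b)$ bits. Let $a\in\calA_b$. The integers $a\cdot w_j$ have modulus less than $\Delta$. Hence $a\cdot p_s$ has the sign of the first nonzero $a\cdot w_j$ with $j\in A_s$, and vanishes only if there is none. In particular, $G_s\subset\fl(p_s)$, and \eqref{eq:inG} gives $y_{s-1},y_s\in\fl(p_s)$. If $m_s>0$, then $z\ne0$ and $G_s\ne\{0\}$. Since $\fl(0)=\{0\}$, we get $p_s\ne0$.

To prove $p_s\preceq z$, let $a\cdot z\ge0$, and let $j$ be the first index in $A_s$ with $a\cdot w_j\ne0$, if there is one. The $j$-th reading was taken from $v=z-y_{s'}$, where $s'<s$ is the last step before its round, or $s'=0$. The set $A_{s'}\subset A_s$ consists of indices smaller than $j$. Thus $a$ vanishes on $G_{s'}$, which contains $y_{s'}$. So $a\cdot v=a\cdot z\ge0$, and $w_j\preceq v$ gives $a\cdot w_j>0$. It follows that $a\cdot p_s\ge0$.

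\medskip\noindent\textbf{Step 5: Realization by a ReLU NN.} The numbers $e_{i,l}$, $c_j$, $\delta$ and $m_s$ are obtained from the successive values of $v$ by linear operations, minima and maxima. Let $e$ be one of the numbers $e_{i,l}$ of the $j$-th reading. We have $|c_j-\delta|\ge m_s$, and $|e|\ge c_j>\delta\ge m_s$ for $j\in A_s$. Therefore
\[
m_s\mathbf 1_{\{j\in A_s\}}=\min\{m_s,\rho(c_j-\delta)\},\qquad
m_s\mathbf 1_{\{j\in A_s,\ e>0\}}=\min\{m_s,\rho(c_j-\delta),\rho(e)\}.
\]
So the set $A_s$ and the signs of all readings in $A_s$ are available at scale $m_s$. By Lemmas~\ref{lem:round} and \ref{lem:proj}, a Boolean circuit with $\poly(d,b)$ gates computes $p_s$ and the integer matrix $2^{B'}\pi_s$ from these bits. Lemma~\ref{lem:logic}(i) provides both at scale $m_s$. Since $|\clip(v,K_0m_s)|\le K_0m_s$, Lemma~\ref{lem:logic}(ii) yields the update of $v$ exactly, including the case $m_s=0$.

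The resulting NN has size $\poly(d,b)$ and dyadic weights with $\poly(d,b)$ bits. Its precision is $\poly(d,b)$ by \eqref{eq:prec}. \qed

\end{document}
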